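\documentclass[conference]{IEEEtran}
\usepackage{amssymb, amsmath}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\newcommand{\probb}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}

\title{Tight Buffer Bounds for SCFDMA-based Uplink Networks with Scarce I.I.D. Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The buffer cost of the single-carrier FDMA constraint is determined, up to an additive constant, for an uplink with $n$ users and $n$ sub-bands. Arrivals are i.i.d.\ with a fixed bounded law whose mean is below the top channel rate. Channels are i.i.d.\ with bounded integer rates. Their law may depend on $n$, provided that the top rate has probability at least a large constant times $(\log n)/n$. An explicit level $B$ is identified such that, with high probability in steady state, every causal scheduler has a queue of length at least $B-\order(1)$, while a scheduler using $\order(n^2)$ computations per timeslot keeps all queues below $B+\order(1)$. The result covers any fixed number of clusters per user.

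In particular, suppose that sub-bands are ON with probability $n^{-\gamma}$, $0<\gamma<1$, and that the largest burst fills $m_0\ge2$ of them. The optimal longest queue under the single-carrier constraint is bounded for $\gamma\le 1/m_0$ and logarithmic in $n$ for $\gamma>1/m_0$. Without the constraint it is bounded for all such $\gamma$.
\end{abstract}

\begin{IEEEkeywords}
Single-carrier FDMA, buffer lower bounds, multiuser diversity, Rank-and-allocate
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A base-station with many users can give each frequency sub-band to a user whose channel on it is unusually strong. It can also absorb a burst of packets by giving one user several sub-bands at once. Orthogonal frequency division multiple access (OFDMA) allows both together. Single-carrier FDMA (SCFDMA), used on the LTE uplink, requires the sub-bands of a user to be consecutive, and unusually strong sub-bands need not lie near each other. This paper computes how much queueing that conflict causes.

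Bodas and Sadiq~\cite{BS} showed that MaxWeight scheduling is NP-complete under the single-carrier constraint, and that small queues are nevertheless attainable in a large i.i.d.\ system. In their model, $n$ users share $n$ sub-bands, a user receives at most $M$ packets per timeslot, and a sub-band offers a user the top rate $K<M$ with a fixed probability $q_K$. Under a load condition, their Batch-and-allocate (BA) algorithm makes the overflow probability of every fixed buffer exponentially small in $n$. BA serves a largest burst with $m_0=\lceil M/K\rceil$ adjacent top-rate sub-bands, so its guarantee depends on the channel through $q_K^{m_0}$. The underlying estimate (\cite{BS}, Lemma~2) is informative only when $nq_K^{m_0}$ is at least of order $\log n$.

This dependence matters, because $q_K$ must fall with $n$ if the top rate is to benefit from multiuser diversity. Under Rayleigh fading, for example, the best of $n$ users has a power gain of about $\log n$, and a given user exceeds a fraction $\gamma$ of that gain with probability $n^{-\gamma}$. One may hope that a better scheduler tolerates much smaller $q_K$. It could allocate wide intervals containing useless sub-bands, combine different rates, spread a burst over time, or wait for a favorable channel.

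We determine what all such methods can achieve. We keep the model of~\cite{BS}, let the channel law vary with $n$ subject to $nq_K\ge C_0\log n$ for a large constant $C_0$, and assume that the mean arrival rate is below $K$. Under the single-carrier constraint, the best possible length of the longest queue is
\[
\sum_{s=K}^{M-1}\frac{1}{\theta(s)}\log\frac{w_{s+1}}{w_s}+\order(1).
\]
Here $\theta(s)$ is the tail exponent of one queue served at rate $s$. The explicit quantity $w_s$ is the scale of the shortest interval in which a typical user can send $s$ packets. The lower bound holds for every causal scheduler, whatever its running time (Theorem~\ref{thm:lower}). The upper bound is attained by a quadratic-time algorithm that we call Rank-and-allocate (Theorems~\ref{thm:upper} and~\ref{thm:complexity}).

For ON-OFF channels in this range there are two consequences. (i)~Under its own load condition, the small-buffer guarantee of~\cite{BS} extends, with $nq_K$ in place of $n$ in the exponent, until $nq_K^{m_0}$ is a large constant. It extends no further: if $nq_K^{m_0}\to0$, every fixed buffer overflows with probability tending to one (Theorem~\ref{thm:zero}). (ii)~A constant factor of extra bandwidth does not move this threshold, whereas allowing $g<m_0$ clusters per user moves the threshold for bounded queues from $n^{-1/m_0}$ to $n^{-1/\lceil m_0/g\rceil}$.

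\section{Related Work}
\label{sec:related}

The closest work is~\cite{BS}, whose model we use. It builds on the small-buffer analysis of OFDMA by Bodas, Shakkottai, Ying and Srikant~\cite{BSYS09,BSYS11}. Rate-function optimality for delay in OFDMA has been studied for i.i.d.~\cite{JGLS} and time-correlated channels~\cite{QJSS}. These results hold the channel law fixed as $n$ grows. Their converse bounds, including the one in~\cite{BS}, come from overloads and outages and make no use of contiguity. Contiguous allocation has also been studied as a worst-case optimization problem~\cite{Lee,AZ,KRS}. Tsitsiklis and Xu~\cite{TX} obtain small delays with sparse, designed connectivity and no contiguity constraint, and channel thresholds that rise with the number of users are standard in limited-feedback scheduling~\cite{SN}. We know of no earlier result that gives the optimal buffer under contiguity when the channel law varies with $n$. For a fixed law our level $B$ is eventually zero, and our lower bound adds nothing to~\cite{BS}.

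Several of our tools are borrowed. The widths $w_s$ come from a first-moment computation familiar from scan statistics~\cite{GNW}. We use Kingman's bound~\cite{Kingman} and the duality between reflected and absorbed walks~\cite{Siegmund}. Both main proofs are layered inductions in the spirit of~\cite{ABKU}. Our allocation routine combines the fixed blocks of~\cite{BS} with the shrinking rounds of multilevel hashing~\cite{BK}.

\section{System Model}
\label{sec:model}

There are $n\ge2$ queues (users) and $n$ linearly ordered servers (sub-bands). Time is slotted and buffers are infinite. Table~\ref{tbl:notation} lists the basic symbols. Logarithms are natural.

\begin{table}[htbp]
\begin{tabular}{lp{2.6in}}
$Q_i(t)$ & Length of queue $i$ after timeslot $t$\\
$\hat Q(t)$ & $\max_i Q_i(t)$\\
$A_i(t)$ & Arrivals to queue $i$ in timeslot $t$\\
$X_{ij}(t)$ & Rate of server $j$ for queue $i$ in timeslot $t$\\
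$g$ & Number of intervals allowed per user\\
$m_0$ & $\lceil M/K\rceil$\\
$q_*$, $d$ & $q_*=\max_{1\le k\le K}q_k$ and $d=nq_*$\\
$[k]$, $a^+$ & $\{1,\dots,k\}$ and $\max(a,0)$
\end{tabular}
\caption{Notation}
\label{tbl:notation}
\end{table}

\textbf{Arrivals and channels:} Integers $1\le K<M$ are fixed. All the variables $A_i(t)$ and $X_{ij}(t)$ are independent of each other and of the initial state.
\begin{enumerate}
\item Each $A_i(t)$ is a copy of a variable $A$ with a fixed law $(p_0,\dots,p_M)$, where $p_0,p_M>0$ and $\lambda:=\expe A<K$.
\item Each $X_{ij}(t)$ has law $(q_0,\dots,q_K)$. This law may depend on $n$, subject to
\begin{equation}
nq_K\ge C_0\log n. \label{eq:assume}
\end{equation}
\end{enumerate}

\textbf{Policies:} Fix an integer $g\ge1$. In each timeslot a policy gives each user at most $g$ intervals of consecutive servers, with all intervals disjoint. The case $g=1$ is the single-carrier constraint, and $g>1$ is clustered SCFDMA. The \emph{capacity} of an interval $I$ for user $i$ is $\sum_{j\in I}X_{ij}(t)$; the interval may contain servers of rate zero. If $\sigma_i(t)$ is the total capacity given to user $i$, then
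\[
Q_i(t)=\big(Q_i(t-1)+A_i(t)-\sigma_i(t)\big)^+ .
\]
All policies are causal. They may use both laws, the whole past, the current arrivals and channels, and independent randomness.

For $\lambda<\rho<M$, let $\theta(\rho)$ be the unique positive solution of $\expe e^{\theta(A-\rho)}=1$. This function is smooth and increasing, being the inverse of $\theta\mapsto\theta^{-1}\log\expe e^{\theta A}$, which has a positive derivative. For $\rho\ge M$ put $\theta(\rho)=\infty$, with $1/\infty=0$.

\textbf{Constants:} The letters $c,C$, with or without subscripts, denote positive constants that depend only on the arrival law, $K$ and $g$. The same holds for constants hidden in $\order(\cdot)$. None depends on $n$, the channel law or the policy. The constant $C_0$ is chosen last and sufficiently large. Thus~\eqref{eq:assume} makes $n$ and $d$ large and gives $d\ge\log n$.

We use two standard inequalities. If $Z$ is binomial with mean at most $\mu$, then for $z>0$,
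\begin{equation}
\probb(Z\ge z)\le(e\mu/z)^z, \label{eq:chernoff}
\end{equation}
which is at most $e^{-z}$ when $z\ge8\mu$. If $R_k$ is a random walk from $0$ whose i.i.d.\ steps $\xi_k$ obey $\expe e^{\theta\xi_k}\le1$ for some $\theta>0$, then~\cite{Kingman}
\begin{equation}
\probb\Big(\sup_{k\ge0}R_k\ge z\Big)\le e^{-\theta z}. \label{eq:kingman}
\end{equation}
By time reversal, the same bound holds at each fixed time for the recursion $W_k=(W_{k-1}+\xi_k)^+$ with $W_0=0$.

\section{A Lower Bound for All Policies}
\label{sec:lower}

To send more than $K$ packets in one interval, a user needs several usable servers close together. The expected number of places where the rates $k_1,\dots,k_r$ occur within a distance $w$ is at most $nw^{r-1}q_{k_1}\cdots q_{k_r}$. Setting this expression to one suggests the following scale.

\begin{defn}[Widths]
For $K<s\le M$, an \emph{$s$-pattern} is a tuple $(k_1,\dots,k_r)\in[K]^r$ with $r\le M$ and $k_1+\dots+k_r\ge s$. Necessarily $r\ge2$. Put $w_K=1$ and
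\[
w_s=\max\Big\{1,\ \min_{s\text{-patterns}}(nq_{k_1}\cdots q_{k_r})^{-1/(r-1)}\Big\},
\]
where a zero product contributes $\infty$. Put $N_s=n/w_s$. \hfill$\diamond$
\end{defn}

The widths are nondecreasing in $s$. The pattern made of $M$ copies of the most likely positive rate gives $w_M\le1/q_*$. Hence
\begin{equation}
n=N_K\ge N_{K+1}\ge\dots\ge N_M\ge d. \label{eq:N}
\end{equation}

\begin{defn}[Critical buffer]
Define
\[
B=\sum_{s=K}^{M-1}\frac{1}{\theta(gs)}\log\frac{w_{s+1}}{w_s}.
\]
\hfill$\diamond$
\end{defn}

We begin by showing that intervals much shorter than $w_s$ seldom carry $s$ packets.

\begin{lem}\label{lem:short}
Let $K<s\le M$, $w_s>1$ and $0<w\le w_s$. In a given timeslot, a given user has an interval of at most $w$ servers and capacity at least $s$ with probability at most $Cw/w_s$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:short}.
\end{IEEEproof}

Roughly, then, only $N_{s+1}$ prescribed users can be served faster than $gs$ in one timeslot. Among $N_s$ queues served at rate $gs$, about $N_se^{-\theta(gs)D}$ stand $D$ packets above their starting level. This number exceeds $N_{s+1}$ until $D$ reaches the $s$th term of $B$.

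That calculation leaves out two options of the scheduler. It can choose the users after seeing the channel, and it can act on a queue at any time during its rise. To control both, we bound the total effect of an action taken at a given height.

\begin{lem}\label{lem:walk}
Let $\rho\in(\lambda,M)$ be an integer, let $\theta=\theta(\rho)$, and let $D$ be an integer with $1\le D\le\theta^{-1}\log n$. Consider the chain
\[
W_k=\min\{D,(W_{k-1}+\xi_k)^+\}
\]
on $\{0,\dots,D\}$, where the $\xi_k$ are i.i.d.\ copies of $A-\rho$. Let $h_k(y)=\probb(W_k=D\mid W_0=y)$ and $f_k(y)=h_k(y)-h_k(0)$. Then $f_k\ge0$,
\[
\sum_{k\ge0}f_k(y)\le Ce^{-\theta(D-y)},\quad\text{and}\quad h_T(0)\ge ce^{-\theta D},
\]
where $T=\lceil C_1\log n\rceil$ for a suitable constant $C_1$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

Let $\E_s(\ell,t)$ be the event that fewer than $\lfloor N_s\rfloor$ queues have length at least $\ell$ after timeslot $t$. The next lemma passes from one layer to the next.

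\begin{lem}\label{lem:layer}
There is a constant $x>0$ with the following property. Let $s\ge K$ satisfy $gs<M$, and put
\[
D_s=\left\lfloor\frac{\log(w_{s+1}/w_s)}{\theta(gs)}-x\right\rfloor^+ .
\]
Under any policy, for all $\ell\ge0$ and $t\ge T$,
\[
\probb\big(\E_{s+1}(\ell+D_s,t)\big)\le\sum_{\tau=t-T}^{t}\probb\big(\E_s(\ell,\tau)\big)+Ce^{-d}\log^2n .
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:layer}.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
In the model of Section~\ref{sec:model}, under any policy, from any initial state and for every $t\ge C\log n$, at least $\lfloor d\rfloor$ queues satisfy $Q_i(t)\ge B-C$ with probability at least $1-e^{-d/2}$. In particular, in any stationary regime,
\[
\probb(\hat Q\ge B-C)\ge1-e^{-d/2}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

As an illustration, take ON-OFF channels with $q_K=1-q_0=n^{-\gamma}$ and $0<\gamma<1$. Put $\gamma_1=0$ and $\gamma_r=(r\gamma-1)^+/(r-1)$ for $r\ge2$. These numbers are nondecreasing in $r$, so $w_s=n^{\gamma_r}$ with $r=\lceil s/K\rceil$, and
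\begin{equation}
B=\log n\sum_{r=1}^{m_0-1}\frac{\gamma_{r+1}-\gamma_r}{\theta(grK)}. \label{eq:onoff}
\end{equation}
The coefficient of $\log n$ is piecewise linear in $\gamma$. It is positive exactly when $\gamma>1/\lceil m_0/g\rceil$. For $g=K=1$ and $M=3$ it equals
\[
\begin{cases}
0, & \gamma\le\frac13,\\[2pt]
\dfrac{3\gamma-1}{2\theta(2)}, & \frac13\le\gamma\le\frac12,\\[8pt]
\dfrac{2\gamma-1}{\theta(1)}+\dfrac{1-\gamma}{2\theta(2)}, & \frac12\le\gamma<1.
\end{cases}
\]

\section{The Rank-and-allocate Algorithm}
\label{sec:algo}

We now match Theorem~\ref{thm:lower}. Our basic operation is a \emph{pass}, specified by a set of users, a demand $s$, a band of consecutive servers and a block length. The band is cut into as many consecutive blocks of that length as fit. In order of index, each user takes the first free block whose capacity for it is at least $s$. A user that finds no such block remains unserved.

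The first routine repeats passes with longer and longer blocks.

\smallskip\hrule\smallskip
\noindent\textbf{Widen-and-allocate (WA) algorithm:}\\
\textbf{Input:} A set of users $\U$, a demand $s\in\{K,\dots,M\}$, and a band of $\lfloor\delta n\rfloor$ servers, where $0<\delta<1$.

\noindent\textbf{Steps:} Put $G=2^{M+7}M/\delta$. Each pass below has demand $s$, uses a new piece of the band, and involves the users of $\U$ that are still unserved.
\begin{enumerate}
\item \textbf{Case $s=K$:} Make one pass on $\lfloor\delta n/2\rfloor$ servers with block length $1$.

\textbf{Case $s>K$:} Let $J\ge0$ be the least integer with $4^{-J}N_s\le d$. For $j=0,\dots,J-1$, make a pass on $\lfloor2^{-j-2}\delta n\rfloor$ servers with block length $Mv_j$, where $v_j=\lceil2^jGw_s\rceil$.
\item Make a last pass on $\lfloor\delta n/2\rfloor$ servers with block length $M\lceil1/q_*\rceil$.
\end{enumerate}
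\noindent\textbf{Output:} At most one interval for each user in $\U$. \hfill$\diamond$
\smallskip\hrule\smallskip

Write $\epsilon(\delta)=\delta/(32MG)$. For the main algorithm, fix an integer $L$ with $\kappa:=K(1-1/L)>\lambda$, and put
\[
\delta=\frac{1}{2L(gM+1)},\qquad\epsilon=\epsilon(\delta),\qquad n_s=\lfloor\epsilon N_s\rfloor
\]
for $K\le s\le M$, with $n_{M+1}=0$. The first $\lceil n(1-1/(2L))\rceil$ servers form the \emph{main band}. The others contain $gM+1$ disjoint \emph{side bands} of $\lfloor\delta n\rfloor$ servers each.

\smallskip\hrule\smallskip
\noindent\textbf{Rank-and-allocate (RA) algorithm:}\\
\textbf{Input:} The lengths $Q_i(t-1)$ and the rates $X_{ij}(t)$.

\noindent\textbf{Steps:} Every call of WA uses its own side band.
\begin{enumerate}
\item Rank the users by decreasing $Q_i(t-1)$, breaking ties by index. For $K\le s\le M$, let $\U_s$ consist of the users with rank in $(n_{s+1},n_s]$.
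\item\label{step:top} For each $s$, call WA $g$ times with users $\U_s$ and demand~$s$.
\item\label{step:base} Say that user $i$ \emph{rests} if $i\equiv t\pmod L$. On the main band, make a pass with demand $K$ and block length $1$ for the non-resting users whose rank exceeds $n_K$.
\item\label{step:left} Call WA with demand $K$ for the users that this pass left unserved.
\end{enumerate}
\noindent\textbf{Output:} At most $g$ intervals for each user. \hfill$\diamond$
\smallskip\hrule\smallskip

Most of the band thus provides a baseline rate $\kappa$, which keeps every queue stable. The rest provides higher rates to smaller and smaller sets of long queues. The number of users with each demand in step~\ref{step:top} never changes, so congestion does not make the allocation harder. Unlike BA, the algorithm needs the channel law and a bound on the load.

\begin{lem}\label{lem:wa}
Fix $\delta\in(0,1)$, and allow $c$ and $C_0$ to depend on it. Suppose that $|\U|\le\epsilon(\delta)N_s$ and that $\U$ is independent of the rates in the band. Then WA gives every user in $\U$ an interval of capacity at least $s$ with probability at least $1-e^{-cd}$.
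\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:wa}.
\end{IEEEproof}

Call a timeslot \emph{good} if every non-resting user receives capacity at least $K$ and, for each $s$, every user of rank at most $n_s$ receives capacity at least $gs$. Otherwise call it \emph{bad}.

\begin{lem}\label{lem:good}
Under RA, given any past, the next timeslot is bad with probability at most $e^{-c_1d}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:good}.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
In the model of Section~\ref{sec:model}, under RA started from empty queues, for all $t\ge0$ and $y\ge1$,
\[
\probb\big(\hat Q(t)>B+Cy\big)\le e^{-dy}.
\]
The chain formed by the queue lengths and $t\bmod L$ has a unique stationary distribution, which obeys the same bound.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Since $B=\order(\log n)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the infimum of the stationary mean of $\hat Q$ over all policies is $B+\order(1)$. If $g\ge m_0$, then $B=0$. OFDMA can therefore keep this mean bounded under~\eqref{eq:assume}, and the growth in~\eqref{eq:onoff} is caused by contiguity alone.

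\begin{thm}\label{thm:complexity}
Once its parameters have been computed, RA requires $\order(n^2)$ computations per timeslot.
\end{thm}
\begin{IEEEproof}
Ranking takes $\order(n\log n)$ comparisons. The passes use disjoint sets of servers, so each user examines each block and each of its $n$ rates at most once.
\end{IEEEproof}

Finally, the decay above $B$ in Theorem~\ref{thm:upper} has the best possible order when usable sub-bands are scarce.

\begin{thm}\label{thm:tail}
In the model of Section~\ref{sec:model}, suppose also that $q_0\ge1/2$. Under any policy, for $y\ge1$ and $t\ge C(y+\log n)$,
\[
\probb\big(\hat Q(t)>B+y\big)\ge e^{-Cdy}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\section{Extensions}
\label{sec:ext}

Throughout this section $g=1$.

(i)~\textbf{The threshold for empty queues:} The objective in~\cite{BS} is a small overflow probability for every buffer $b\ge0$, including $b=0$. Under the load condition of that paper, we can locate the point where this becomes impossible.

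\begin{thm}\label{thm:zero}
In the model of Section~\ref{sec:model} with $g=1$, suppose that $\expe\lceil A/K\rceil=1-\alpha$ with $\alpha>0$.
\begin{enumerate}
\item[(a)] If $nq_K^{m_0}\ge C$, then a randomized policy with $\order(n^2)$ computations per timeslot has stationary overflow probability $\probb(\hat Q>b)\le e^{-cd(b+1)}$ for every integer $b\ge0$.
\item[(b)] If $q_0+q_K=1$ and $nq_K^{m_0}\to0$, then $\probb(\hat Q>b)\to1$ for every fixed $b$, in any stationary regimes of any sequence of policies.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:zero}.
\end{IEEEproof}

(ii)~\textbf{More servers than queues:} Suppose that there are $an$ servers for a fixed $a\ge1$. The number of servers enters the proof of Theorem~\ref{thm:lower} twice: in the count of positions in Appendix~\ref{app:short}, and in the count of long intervals in Appendix~\ref{app:layer}. Each count is multiplied by $a$. The theorem therefore holds with the same $B$ and with constants that also depend on $a$. Over-provisioning by a constant factor saves only a bounded number of packets of buffer.

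(iii)~\textbf{Discarding the lower rates:} For a fixed channel law, \cite{BS} shows that top-rate servers suffice for small queues. This can fail when they are scarce. Let $K\ge2$, $q_1=1/2$ and $q_K=n^{-\gamma}$ with $1/m_0<\gamma<1$. For large $n$ we have $w_M=1$, so $B=0$ and RA keeps the mean of $\hat Q$ bounded. A policy that transmits only on top-rate servers faces an ON-OFF channel, and by~\eqref{eq:onoff} its longest queue is $\Omega(\log n)$ with high probability.

\section{Conclusions}
\label{sec:concl}

For bounded i.i.d.\ arrivals with mean below the top rate, and i.i.d.\ channels obeying~\eqref{eq:assume}, we found the optimal length of the longest queue up to an additive constant, for any fixed number of clusters per user. A quadratic-time algorithm attains it, so unlimited computation improves it by at most a constant. For ON-OFF channels, the small-buffer behavior found in~\cite{BS} ends at ON probability of order $n^{-1/m_0}$. Our constants are large and have not been optimized. Channels correlated across frequency, and schedulers that know future arrivals, lie outside the analysis.

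\begin{thebibliography}{99}
\bibitem{BS} S. Bodas and B. Sadiq, ``Polynomial-complexity, low-delay scheduling for SCFDMA-based wireless uplink networks (technical report),'' arXiv:1301.1279, 2013.
\bibitem{BSYS09} S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, ``Scheduling in multi-channel wireless networks: Rate function optimality in the small-buffer regime,'' in \emph{Proc. SIGMETRICS/Performance}, 2009.
\bibitem{BSYS11} S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, ``Scheduling for small delay in multi-rate multi-channel wireless networks,'' in \emph{Proc. IEEE Infocom}, 2011.
\bibitem{JGLS} B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, ``Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks,'' arXiv:1301.3598, 2013.
\bibitem{QJSS} Z. Qian, B. Ji, K. Srinivasan, and N. B. Shroff, ``Achieving delay rate-function optimality in OFDM downlink with time-correlated channels,'' arXiv:1601.06241, 2016.
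\bibitem{Lee} S.-B. Lee, I. Pefkianakis, A. Meyerson, S. Xu, and S. Lu, ``Proportional fair frequency-domain packet scheduling for 3GPP LTE uplink,'' in \emph{Proc. IEEE Infocom}, 2009.
\bibitem{AZ} M. Andrews and L. Zhang, ``Multiserver scheduling with contiguity constraints,'' in \emph{Proc. IEEE Infocom}, 2009.
\bibitem{KRS} Y. Kawase, B. Roy, and M. A. Sanpui, ``Contiguous allocation of indivisible items on a path,'' arXiv:2401.04318, 2024.
\bibitem{TX} J. N. Tsitsiklis and K. Xu, ``Flexible queueing architectures,'' arXiv:1505.07648, 2015.
\bibitem{SN} S. Sanayei and A. Nosratinia, ``Opportunistic downlink transmission with limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{GNW} J. Glaz, J. Naus, and S. Wallenstein, \emph{Scan Statistics}. Springer, 2001.
\bibitem{Kingman} J. F. C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~60, 1964.
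\bibitem{Siegmund} D. Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' \emph{Ann. Probab.}, vol.~4, 1976.
\bibitem{ABKU} Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal, ``Balanced allocations,'' \emph{SIAM J. Comput.}, vol.~29, 1999.
\bibitem{BK} A. Z. Broder and A. R. Karlin, ``Multilevel adaptive hashing,'' in \emph{Proc. ACM-SIAM SODA}, 1990.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:short}}
\label{app:short}

Scan such an interval from the left, collecting servers of positive rate until their rates sum to at least $s$. This gives servers $j_1<\dots<j_r$ with $r\le s$ and $j_r-j_1<w$, whose rates form an $s$-pattern. For a given pattern there are at most $nw^{r-1}$ choices of positions. Since $w_s>1$, every $s$-pattern obeys $nq_{k_1}\cdots q_{k_r}\le w_s^{-(r-1)}$. The pattern therefore occurs in this way with probability at most $(w/w_s)^{r-1}\le w/w_s$. There are at most $MK^M$ patterns, and the union bound completes the proof.

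\section{Proof of Lemma~\ref{lem:walk}}
\label{app:walk}

Fix $k$ and let $R_j=\xi_k+\dots+\xi_{k-j+1}$, with $R_0=0$. Continue this walk beyond $j=k$ with independent steps. Let $\nu\ge1$ be the first $j$ with $R_j\ge D$ or $R_j<0$.

For $1\le z\le D$, we have $W_l\ge z$ if and only if $W_{l-1}\ge z-\xi_l$. Applying this repeatedly shows that, for $j=\min(\nu,k)$, we have $W_k=D$ if and only if $W_{k-j}\ge D-R_j$. If $\nu\le k$, this condition holds exactly when $R_\nu\ge D$. If $\nu>k$, it reads $W_0\ge D-R_k$, which fails for $W_0=0$. Hence
\begin{align*}
h_k(0)&=\probb(\nu\le k,\ R_\nu\ge D),\\
f_k(y)&=\probb(\nu>k,\ R_k\ge D-y)\ge0 .
\end{align*}
These formulas involve only the law of the walk, which does not depend on $k$.

By~\eqref{eq:kingman}, the walk reaches $[D-y,\infty)$ with probability at most $e^{-\theta(D-y)}$. On first doing so it is at most $D-y+M$. By the strong Markov property, its expected number of visits to that set from then on is at most $\sum_{k\ge0}\probb(R_k\ge-M)$. This sum is finite by Hoeffding's inequality, since the steps are bounded and have negative mean. This proves the bound on $\sum_kf_k(y)$.

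Optional stopping for the bounded martingale $e^{\theta R_{\min(j,\nu)}}$ gives
\[
1\le e^{\theta(D+M)}\probb(R_\nu\ge D)+e^{-\theta}.
\]
For $C_1$ large, Hoeffding's inequality also gives $\probb(\nu>T)\le\probb(R_T\ge0)\le n^{-2}$. As $e^{-\theta D}\ge1/n$, we obtain
\[
h_T(0)\ge(1-e^{-\theta})e^{-\theta(D+M)}-n^{-2}\ge ce^{-\theta D}.
\]
There are finitely many values of $\rho$, so the constants can be chosen to serve all of them.

\section{Proof of Lemma~\ref{lem:layer}}
\label{app:layer}

Write $\theta=\theta(gs)$, $D=D_s$ and $m=\lfloor N_s\rfloor$. If $D=0$, then $\E_{s+1}(\ell,t)\subseteq\E_s(\ell,t)$ and we are done. So let $D\ge1$. Then $w_{s+1}>1$, $D\le\theta^{-1}\log n$, and
\begin{equation}
\mu:=N_se^{-\theta D}\ge e^{\theta x}N_{s+1}. \label{eq:mu}
\end{equation}
We use Lemma~\ref{lem:walk} with $\rho=gs$. The constants below do not depend on $x$, which is chosen at the end.

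\noindent\textbf{Step 1: Tokens.}
After timeslot $t-T$, place $m$ tokens on the $m$ longest queues, each with value $W_j(t-T)=0$. For $\tau=t-T+1,\dots,t$, if queue $i$ holds token $j$, put $\xi_j(\tau)=A_i(\tau)-gs$ and
\[
W_j'(\tau)=\min\{D,(W_j(\tau-1)+\xi_j(\tau))^+\}.
\]
Say that the token is \emph{hit} if $\sigma_i(\tau)>gs$. Put $W_j(\tau)=0$ if it is hit, and $W_j(\tau)=W_j'(\tau)$ otherwise. Then lift all tokens of value zero and place them, one per queue, on the longest queues that hold no token of positive value.

The holders during timeslot $\tau$ are distinct and determined by the past. The variables $\xi_j(\tau)$ are therefore i.i.d.\ over $j$ and $\tau$.

Let $\G$ be the event that none of $\E_s(\ell,t-T),\dots,\E_s(\ell,t)$ occurs. On $\G$, the holder of token $j$ after timeslot $\tau$ has length at least $\ell+W_j(\tau)$. For a token of value zero, this is because at least $m$ queues have length at least $\ell$. A token of positive value has not moved or been hit in timeslot $\tau$, so by induction its holder has length at least $\ell+W_j(\tau-1)+\xi_j(\tau)\ge\ell+W_j(\tau)$.

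Let $F$ be the number of tokens with $W_j(t)=D$. It now suffices to prove that
\begin{equation}
\probb(F<N_{s+1})\le(2TD+1)e^{-d}. \label{eq:goal}
\end{equation}
The tokens are defined whether or not $\G$ occurs, and we do not condition on $\G$ below.

\noindent\textbf{Step 2: The number of hits at each height.}
For $y\in[D]$, put
\[
a_y=N_se^{-\theta y},\qquad z_y=\sqrt{a_yN_{s+1}} .
\]
By~\eqref{eq:N} and~\eqref{eq:mu}, $a_y\ge z_y\ge N_{s+1}\ge d$. Fix $\tau$ and $y$.

The value $W_j'(\tau)$ is at most that of the recursion with the same steps, no cap and no hits. These recursions are independent over $j$. By~\eqref{eq:kingman} and~\eqref{eq:chernoff}, at most $8a_y$ tokens have $W_j'(\tau)=y$, except with probability $e^{-d}$.

The holder of a hit token receives an interval of capacity at least $s+1$, since it has at most $g$ intervals. Call an interval \emph{long} if it has more than $n/z_y$ servers, and \emph{short} otherwise. Allocated intervals are disjoint, so at most $z_y$ users receive a long one. Since $n/z_y\le w_{s+1}$, Lemma~\ref{lem:short} shows that a given user has a short interval of capacity at least $s+1$ with probability at most $C_2N_{s+1}/z_y$, where we take $C_2\ge1$.

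These events concern only the channels in timeslot $\tau$. They are independent over users, and independent of the holders and the values $W_j'(\tau)$. Condition on the latter, and suppose that at most $8a_y$ tokens have $W_j'(\tau)=y$. The number of their holders that have such a short interval is then binomial with mean at most $8C_2z_y$. By~\eqref{eq:chernoff}, it is at most $64C_2z_y$ except with probability $e^{-d}$.

Let $\Hh$ be the event that, for every $\tau$ and every $y\in[D]$, at most $65C_2z_y$ tokens with $W_j'(\tau)=y$ are hit in timeslot $\tau$. We have shown that $\probb(\Hh^c)\le2TDe^{-d}$.

\noindent\textbf{Step 3: The effect of the hits.}
Define
\begin{align*}
\Psi(\tau)&=\prod_{j=1}^m\Big(1-\tfrac12h_{t-\tau}(W_j(\tau))\Big),\\
\Gamma(\tau)&=\sum_{u=t-T+1}^{\tau}\ \sum_{j\text{ hit in }u}f_{t-u}(W_j'(u)).
\end{align*}
Let $\Psi'(\tau)$ be the product with $W_j'$ in place of $W_j$. By the independence of the steps and the definition of $h$, the conditional mean of $\Psi'(\tau)$ given the history through timeslot $\tau-1$ is $\Psi(\tau-1)$. With $k=t-\tau$, a hit at value $y$ multiplies the product by
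\[
\frac{1-h_k(0)/2}{1-h_k(y)/2}\le1+f_k(y)\le e^{f_k(y)}.
\]
Thus $\Psi(\tau)e^{-\Gamma(\tau)}\le\Psi'(\tau)e^{-\Gamma(\tau-1)}$ on every sample path, however the hits are chosen. It follows that $\Psi e^{-\Gamma}$ is a supermartingale. Since $\Psi(t)=2^{-F}$, Lemma~\ref{lem:walk} gives
\[
\expe\big[2^{-F}e^{-\Gamma(t)}\big]\le\big(1-h_T(0)/2\big)^m\le e^{-c_2\mu}.
\]
Now $f_k(0)=0$ and $z_y=\sqrt{\mu N_{s+1}}\,e^{\theta(D-y)/2}$. On $\Hh$, Lemma~\ref{lem:walk} and~\eqref{eq:mu} therefore give
\begin{align*}
\Gamma(t)&\le C\sum_{y=1}^Dz_ye^{-\theta(D-y)}\\
&\le C_3\sqrt{\mu N_{s+1}}\le C_3e^{-\theta x/2}\mu .
\end{align*}
Since also $N_{s+1}\le e^{-\theta x}\mu$, Markov's inequality yields
\[
\probb(F<N_{s+1},\ \Hh)\le\exp\big(\mu(e^{-\theta x}+C_3e^{-\theta x/2}-c_2)\big).
\]
Choose $x$ so large that, for each of the finitely many $s$, we have $e^{-\theta x}+C_3e^{-\theta x/2}\le c_2/2$ and $c_2e^{\theta x}\ge2$. By~\eqref{eq:mu}, the last bound is then at most $e^{-d}$. Adding $\probb(\Hh^c)$ proves~\eqref{eq:goal}.

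\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $s^*\le M$ be the least $s\ge K$ with $gs\ge M$. The terms of $B$ with $s\ge s^*$ vanish, so
\[
\ell^*:=\sum_{s=K}^{s^*-1}D_s\ge B-M(x+1).
\]
The event $\E_K(0,t)$ never occurs. Applying Lemma~\ref{lem:layer} for $s=K,\dots,s^*-1$ gives, for every $t\ge MT$,
\[
\probb\big(\E_{s^*}(\ell^*,t)\big)\le CM(T+1)^Me^{-d}\log^2n\le e^{-d/2},
\]
because $d\ge\log n$ and $n$ is large. Since $N_{s^*}\ge d$, the theorem follows.

\section{Proof of Lemma~\ref{lem:wa}}
\label{app:wa}

We first record a property of any pass. Suppose that it involves at most $u$ users, chosen independently of the rates in its band, and has at least $u+f$ blocks. Suppose that a given block meets a given user's demand with probability at least $\pi$. Each user sees at least $f$ free blocks, and its rates are independent of all earlier choices. It thus fails with conditional probability at most $e^{-f\pi}$. The number of unserved users is therefore stochastically at most
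\begin{equation}
\mathrm{Binomial}(\lfloor u\rfloor,e^{-f\pi}). \label{eq:pass}
\end{equation}
The passes of WA use disjoint servers, so this applies to each of them conditionally on the earlier ones. Write $\epsilon=\epsilon(\delta)$.

\noindent\textbf{Step 1: At most $\epsilon d$ users reach the last pass.}
If $s=K$, take $u=f=\epsilon n$ and $\pi=q_K$. By~\eqref{eq:assume}, the mean of~\eqref{eq:pass} is at most one. By~\eqref{eq:chernoff}, at most $\epsilon d$ users remain, except with probability $e^{-\epsilon d}$.

Now let $s>K$ and put $u_j=\epsilon4^{-j}N_s$, so that $|\U|\le u_0$. Fix $j<J$, which implies $u_j>\epsilon d$, and suppose that at most $u_j$ users enter pass $j$. Since $v_j\le2^{j+1}Gw_s$, the number of blocks is at least
\[
\left\lfloor\frac{2^{-j-2}\delta n}{2^{j+1}MGw_s}\right\rfloor=\lfloor4u_j\rfloor\ge2u_j .
\]
So we may take $u=f=u_j$. Divide a block into $M$ parts of $v_j$ servers each.

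Suppose that $v_jq_*\le1$. Take a minimizing $s$-pattern $(k_1,\dots,k_r)$; it obeys $q_{k_1}\cdots q_{k_r}\ge1/(nw_s^{r-1})$. Part $l$ contains a server of rate $k_l$ with probability at least $1-e^{-v_jq_{k_l}}\ge v_jq_{k_l}/2$. If this happens for all $l\le r$, the block meets the demand. Since $r\ge2$, that has probability at least
\[
\frac{2^{-M}v_j^r}{nw_s^{r-1}}=\frac{2^{-M}}{N_s}\Big(\frac{v_j}{w_s}\Big)^r\ge\frac{2^{-M}4^jG^2}{N_s}=:\pi .
\]
Here $u_j\pi=2^{-M}\epsilon G^2=4$.

Suppose instead that $v_jq_*>1$. Each part then contains a server of positive rate with probability at least $1/2$. As $s\le M$, we may take $\pi=2^{-M}$, and $u_j\pi\ge2^{-M}\epsilon d\ge4$.

In both cases the mean of~\eqref{eq:pass} is at most $e^{-4}u_j\le u_j/32$. By~\eqref{eq:chernoff}, at most $u_j/4=u_{j+1}$ users remain, except with probability $e^{-u_j/4}\le e^{-\epsilon d/4}$. Hence at most $u_J\le\epsilon d$ users reach the last pass, except with probability $Je^{-\epsilon d/4}$, where $J\le1+\log n\le1+d$.

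\noindent\textbf{Step 2: The last pass.}
It has at least $\lfloor\delta d/(4M)\rfloor\ge2\epsilon d$ blocks. Each block has $M$ parts of $\lceil1/q_*\rceil$ servers, so again we may take $\pi=2^{-M}$. If at most $\epsilon d$ users enter, one of them fails with probability at most $\epsilon d\exp(-2^{-M}\epsilon d)$. For large $d$, the failure probabilities in the two steps sum to at most $e^{-cd}$.

\section{Proof of Lemma~\ref{lem:good}}
\label{app:good}

The sets $\U_s$ are determined by the past and obey $|\U_s|\le\epsilon N_s$. So Lemma~\ref{lem:wa} applies to every call in step~\ref{step:top}.

At most $n(1-1/L)+1$ users take part in step~\ref{step:base}. We may use~\eqref{eq:pass} there with $f=n/(3L)$ and $\pi=q_K$, and its mean is at most one by~\eqref{eq:assume}. Thus at most $\epsilon n=\epsilon N_K$ users remain, except with probability $e^{-\epsilon n}\le e^{-\epsilon d}$. Their identities depend only on the past and the main band, so Lemma~\ref{lem:wa} applies to step~\ref{step:left} as well. The timeslot is good if all of the at most $gM+1$ calls succeed, and the union bound gives the claim.

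\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\noindent\textbf{Step 1: Error terms.}
Call a family of random variables $Y(t)$, $t\ge0$, \emph{controlled} if there are constants $c,C$ such that
\[
\probb(Y(t)>C+z)\le Ce^{-cdz}\quad\text{for all }t\text{ and all }z\ge0 .
\]
Constants are controlled. So is a sum of two controlled families, with no independence required. It suffices to show that $\hat Q(t)-B$ is controlled, since taking $z$ to be a large constant multiple of $y$ then gives the stated bound.

If $Y$ is controlled, then so is
\[
Y^*(t)=\max_{0\le k\le t}\{Y(t-k)-k/d\},
\]
because $\probb(Y^*(t)>C+z)\le\sum_{k\ge0}Ce^{-cdz-ck}$.

Let $Z(t,k)$ count the bad timeslots among $t-k+1,\dots,t$, and put
\[
Z^*(t)=\max_{0\le k\le t}\{gMZ(t,k)-k/d\}\ge0 .
\]
By Lemma~\ref{lem:good}, $\expe e^{c_1dZ(t,k)/2}\le(1+e^{-c_1d/2})^k$. With $c_3=c_1/(2gM)$, Markov's inequality gives
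\[
\probb(Z^*(t)>z)\le e^{-c_3dz}\sum_{k\ge0}\exp\big(k(e^{-c_1d/2}-c_3)\big).
\]
For large $d$ the sum is bounded by a constant, so $Z^*$ is controlled.

\noindent\textbf{Step 2: Independent walks.}
Let $\rho$ be one of $\kappa,gK,g(K+1),\dots,gM$, and put $\theta'=\theta(\rho-2/d)$. We claim that
\begin{equation}
1/\theta'\le1/\theta(\rho)+C/d. \label{eq:theta}
\end{equation}
For $\rho<M$ this follows from the smoothness of $\theta$. For $\rho\ge M$, choose $c$ with $e^{2c}p_M<1$. For large $d$,
\[
\expe e^{cd(A-\rho+2/d)}\le e^{2c}(p_M+e^{-cd})\le1 .
\]
By convexity $\theta'\ge cd$, which proves~\eqref{eq:theta}.

Given i.i.d.\ copies $a_j(\tau)$ of $A$ for $j\in[m]$ and $\tau\ge1$, where $m\le n$, define
\[
H_j(t)=\max_{0\le k\le t}\sum_{\tau=t-k+1}^t\big(a_j(\tau)-\rho+2/d\big)\ge0 .
\]
Let $H_{(l)}(t)$ be the $l$th largest of these, with $H_{(m+1)}(t)=0$. We need two facts.
\begin{enumerate}
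\item[(A)] If $m'$ is an integer with $\epsilon d/2\le m'\le m$, then $H_{(m'+1)}(t)-\log(m/m')/\theta(\rho)$ is controlled.
\item[(B)] If $\rho\ge M$, then $H_{(1)}(t)$ is controlled.
\end{enumerate}
If $\theta'=\infty$, all the $H_j$ vanish and both facts are immediate. Otherwise,~\eqref{eq:kingman} and~\eqref{eq:chernoff} give
\[
\probb\Big(H_{(m'+1)}(t)>\frac{1+\log(m/m')}{\theta'}+z\Big)\le e^{-\theta'm'z}.
\]
This implies (A), by~\eqref{eq:theta} and $\log(m/m')\le\log n\le d$. For (B), the union bound gives $\probb(H_{(1)}(t)>z)\le ne^{-cdz}\le e^{d-cdz}$.

\noindent\textbf{Step 3: Induction over the ranks.}
For $K\le s\le M+1$, let $V_s(t)$ be the $(n_s+1)$th largest queue length after timeslot $t$. Set $V_s(-1)=0$ and note that $V_{M+1}=\hat Q$. Put
\[
b_s=\sum_{l=K}^{s-1}\frac{\log(w_{l+1}/w_l)}{\theta(gl)}\quad(K\le s\le M),
\]
and $b_{M+1}=b_M=B$. We prove that each $V_s-b_s$ is controlled. By~\eqref{eq:N}, $n_s\ge\epsilon N_s/2\ge\epsilon d/2$ for $s\le M$.

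A user rests at most $\lceil k/L\rceil$ times in $k$ consecutive timeslots. Its total capacity over $t-k+1,\dots,t$ is thus at least $\kappa k-K-KZ(t,k)$. Unrolling the queue recursion from the empty state gives
\[
Q_i(t)\le K+Z^*(t)+H_i(t),
\]
where $H_i$ is formed with $a_i=A_i$, $\rho=\kappa$ and $m=n$. Since $\log(n/n_K)\le C$, fact (A) with $m'=n_K$ shows that $V_K$ is controlled.

Now let $K\le s\le M$, and assume that $V_s-b_s$ is controlled. Then so is $Y(t)=V_s(t-1)-b_s$. In each timeslot, let the $n_s$ top-ranked users hold $n_s$ labeled tokens. A user that stays in this set keeps its token, and the tokens of departing users pass to entering users in order of index. Let $a_j(\tau)$ be the arrivals to the holder of token $j$ in timeslot $\tau$. The ranking does not use the current arrivals, so these variables are i.i.d.\ copies of $A$. Form $H_j$ from them with $\rho=gs$ and $m=n_s$.

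A user $i$ without a token in timeslot $\tau$ obeys
\begin{equation}
Q_i(\tau)\le V_s(\tau-1)+M, \label{eq:entry}
\end{equation}
and every user obeys this for $\tau=0$. A user with a token receives capacity at least $gs$ in every good timeslot. Suppose that user $i$ holds token $j$ in timeslot $t$. Unroll its recursion back to the start of its current stay in the top set, and apply~\eqref{eq:entry} to the timeslot just before that stay. Since $V_s\ge0$, we get
\begin{align*}
Q_i(t)&\le\max_{0\le k\le t}\Big\{V_s(t-k-1)+M+gMZ(t,k)\\
&\hspace{5.5em}+\sum_{\tau=t-k+1}^t(a_j(\tau)-gs)\Big\}\\
&\le b_s+M+Y^*(t)+Z^*(t)+H_j(t).
\end{align*}
By~\eqref{eq:entry}, a user without a token obeys the same bound with $0$ in place of $H_j(t)$. Consequently
\[
V_{s+1}(t)\le b_s+M+Y^*(t)+Z^*(t)+H_{(n_{s+1}+1)}(t).
\]
For $s<M$, apply (A) with $m'=n_{s+1}$, and use $n_s/n_{s+1}\le2w_{s+1}/w_s$. For $s=M$, apply (B). In either case $V_{s+1}-b_{s+1}$ is controlled, which completes the induction.

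\noindent\textbf{Step 4: Stationarity.}
From any state, a long enough run of good timeslots without arrivals leads to empty queues with $t\equiv0\pmod L$. Such a run has positive probability. The chain therefore has exactly one closed communicating class, and the initial state belongs to it. The bound just proved is uniform in $t$, so the laws of the chain are tight and this class is positive recurrent. The unique stationary distribution is the limit of the time averages of these laws, and inherits the bound.

\section{Proof of Theorem~\ref{thm:tail}}
\label{app:tail}

Let $C$ be as in Theorem~\ref{thm:lower} and put $k=\lceil(y+C+1)/M\rceil$. With probability at least $1/2$, the longest queue after timeslot $t-k$ has length at least $B-C$. Suppose that in each of the next $k$ timeslots this queue receives $M$ packets and all of its rates are zero. Then its length exceeds $B+y$ at time $t$. The conditional probability of this is $(p_Mq_0^n)^k$. Since $q_0\ge1/2$, we have $q_0^n\ge e^{-2n(1-q_0)}\ge e^{-2Kd}$. As $k=\order(y)$, the claim follows.

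\section{Proof of Theorem~\ref{thm:zero}}
\label{app:zero}

\noindent\textbf{Part (a).}
Put $\delta=\alpha/4$ and $\epsilon=\epsilon(\delta)$. The hypothesis makes $n$ large. Since $m_0\ge2$, it also gives $d\ge nq_K\ge\sqrt n$, so Lemma~\ref{lem:wa} is available for this $\delta$. The pattern of $m_0$ copies of $K$ shows that $w_M=1$.

In each timeslot, put $r_i=\lceil A_i(t)/K\rceil$ if $A_i(t)>0$. If $A_i(t)=0$, independently put $r_i=1$ with probability $\alpha/4$, and $r_i=0$ otherwise. Then $\expe r_i\le1-3\alpha/4$. By Hoeffding's inequality, $\sum_ir_i\le(1-\alpha/2)n$ except with probability $e^{-cn}$. If the sum is larger, allocate nothing.

Otherwise let $f=\lfloor\alpha n/(4m_0^2)\rfloor$. For each $r\in[m_0]$, reserve a band of blocks of length $r$, with one block for each user having $r_i=r$ and $f$ further blocks. Make a pass there for these users with demand $rK$. These bands occupy at most $(1-\alpha/4)n$ servers in all. On $\lfloor\delta n\rfloor$ of the remaining servers, call WA with demand $M$ for the users that the passes left unserved. As in Theorem~\ref{thm:complexity}, this takes $\order(n^2)$ computations.

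In the first passes, each user fails with conditional probability at most $\exp(-fq_K^{m_0})$. This is at most $\epsilon/8$ when the constant in the hypothesis is large. By~\eqref{eq:chernoff}, at most $\epsilon n=\epsilon N_M$ users remain, except with probability $e^{-\epsilon n}$. By Lemma~\ref{lem:wa}, every user $i$ then receives capacity at least $\min(r_iK,M)$, except on an event of total probability at most $e^{-c_4d}$. Call that event a \emph{failure}.

Put $\zeta_i(t)=M$ in a timeslot with a failure. In other timeslots, put $\zeta_i(t)=-1$ if $A_i(t)=0$ and $r_i=1$, and $\zeta_i(t)=0$ otherwise. Then $Q_i(t)\le(Q_i(t-1)+\zeta_i(t))^+$. The policy ignores the queue lengths, so the $\zeta_i(t)$ are i.i.d.\ over $t$. For $\phi=c_4d/(2M)$ and large $d$,
\[
\expe e^{\phi\zeta_i(t)}\le e^{-c_4d/2}+1-\frac{p_0\alpha}{4}(1-e^{-\phi})<1 .
\]
Each queue thus has i.i.d.\ increments with negative mean, and the system has a unique stationary distribution. By~\eqref{eq:kingman} and the union bound,
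\[
\probb(\hat Q>b)\le ne^{-\phi(b+1)}\le e^{-\phi(b+1)/2},
\]
where the last step uses $d\ge\sqrt n$.

\noindent\textbf{Part (b).}
Only patterns made of copies of $K$ have a nonzero product. The quantity $(nq_K^r)^{-1/(r-1)}=q_K^{-1}d^{-1/(r-1)}$ increases with $r$, so
\[
w_M=\max\big\{1,(nq_K^{m_0})^{-1/(m_0-1)}\big\}\to\infty .
\]
Since $\theta$ is increasing and $\theta(M-1)<\infty$, we have $B\ge(\log w_M)/\theta(M-1)\to\infty$. Theorem~\ref{thm:lower} completes the proof.

\end{document}
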